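\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\begin{document}

\title{Wavelet Density Estimation for Spatial Data without a Mixing Rate}
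\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The marginal density of an $\R^d$-valued random field on $\Z^N$ is estimated from $n$ arbitrarily placed observations. We only assume that the maximal correlation between sets of sites is bounded away from one at some fixed distance. The mixing coefficients need not decay and joint densities need not exist. A hard thresholding estimator attains the exact minimax rate in $L^{p'}$, $1\le p'<\infty$, adaptively over Besov balls. In the dense zone this is the rate of independent data. In the sparse and the critical zone, $\ln n/n$ has to be replaced by $(\ln n)^2/n$. More generally, it is replaced by $(\ln n)^2/(n\ell(n))$ if the correlation at distance $k$ is at most $e^{-\ell(k)}$. The matching lower bounds hold for stationary fields observed on cubes. Our main tool is an exponential inequality which requires no mixing rate.\medskip\\
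\noindent{\bf Keywords:} Besov spaces; Density estimation; Exponential inequalities; Hard thresholding; Maximal correlation; Minimax rates; Random fields

\noindent{\bf MSC 2020:} Primary: 62G07; 62M40; Secondary: 60E15; 60G60; 62C20
\end{abstract}

This article asks how well the marginal density of a random field can be estimated if little or nothing is known about the speed at which the dependence fades. The benchmark is the theory of \cite{djkp96} for independent data. There the minimax rate over a Besov ball is a power of $1/n$ in the dense zone of the parameters and a power of $\ln n/n$ in the sparse zone, and wavelet thresholding attains these rates up to logarithms. \cite{dj96} and \cite{jud97} remove the superfluous logarithm in the dense zone.

Extensions to time series are numerous. \cite{tv98}, \cite{cm02} and \cite{ler09} construct adaptive estimators under $\beta$-, $\alpha$- and $\tau$-mixing. \cite{gw10} obtain near minimax rates for thresholding if certain covariances decay at a stretched exponential rate. \cite{dm17} bound the $L^{p'}$-risk of linear estimators, and \cite{lt26} study median-of-means kernel estimators. Wherever these works recover the rates of the independent case, they ask for a quantitative decay of the dependence.

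For random fields, \cite{li15} treats univariate densities and quadratic loss. The closest work to ours, and our starting point, is Theorem~2.4 of \cite{krebs16}, which covers multivariate densities, general dilation matrices and all $p'$. It assumes exponentially decreasing strong mixing coefficients, a bound on all bivariate densities and an almost cubic sampling region. Its estimator uses the smoothness of the density, and for $p'>p$ its risk bound carries the factor $(\ln n)^{(3p'-p)/(2p')}$.

We show that all three assumptions can be replaced by the single requirement that the maximal correlation coefficient be less than one at some distance. Every stationary field which is strongly mixing in the sense of \cite{krebs16} satisfies it, however slowly it mixes. Our estimator does not use the smoothness, and its rate is strictly better than the one just quoted whenever $p'>p$. We also determine the price of slow mixing. It is nil in the dense zone. In the remaining zones it is an explicit power of $\ln n/\ell(n)$, which no estimator can avoid. To our knowledge, neither these minimax rates nor the underlying exponential inequality were known.

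Section~\ref{SecDef} introduces the model and the estimator. Section~\ref{SecResults} states the upper and the lower bound, and Section~\ref{SecEx} gives two examples. The proofs are in Section~\ref{SecProofs}. Appendix~\ref{AppExp} establishes the exponential inequalities, and Appendix~\ref{AppCorr} supplies two bounds on maximal correlations which we need for the lower bound.

\section{Notation and Definitions}\label{SecDef}

We describe in turn the wavelets, the densities, the random fields and the estimator. The symbol $\norm{\cdot}_r$ stands for the $r$-norm of a function, a sequence or a random variable. Distances on $\Z^N$ are taken in the maximum norm $|\cdot|$, and $a^+$, $a^-$ are the positive and the negative part of $a$.

Let $M$ be an integer $d\times d$ matrix whose eigenvalues exceed one in modulus, and put $m=|\det M|$. We fix an orthonormal multiresolution analysis of $L^2(\R^d)$ for $M$ with father wavelet $\Psi_0$ and mother wavelets $\Psi_1,\ldots,\Psi_{m-1}$. As in \cite{krebs16}, these functions are bounded and supported in $[0,L]^d$ for an integer $L$, and the mother wavelets have integral zero. Let $\cN_0=\{0\}\times\Z^d$, $\cN_1=\{1,\ldots,m-1\}\times\Z^d$ and $\cN=\cN_0\cup\cN_1$. For $\nu=(k,\gamma)\in\cN$ and $j\ge0$ set $\Psi_{j,\nu}=m^{j/2}\Psi_k(M^j\cdot-\gamma)$. The supports on one level have bounded overlap, so
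\begin{align}\label{Basic}
\sup_x\sum_{\nu\in\cN}|\Psi_{j,\nu}(x)|\le Cm^{j/2}\quad\text{and}\quad \Big\lVert\sum_{\nu\in\cN}a_\nu\Psi_{j,\nu}\Big\rVert_r\le Cm^{j(1/2-1/r)}\norm{a}_r,\qquad 1\le r\le\infty.
\end{align}

\begin{definition}
For a function $f$ write $\upsilon_{j,\nu}=\int f\,\Psi_{j,\nu}$ and $\upsilon_j=(\upsilon_{j,\nu})_{\nu\in\cN_1}$. The Besov norm and, for $f\ge0$, the tail functional are
\[
\norm{f}_{s,p,q}=\norm{(\upsilon_{0,\nu})_{\nu\in\cN_0}}_p+\big\lVert\big(m^{j(s+1/2-1/p)}\norm{\upsilon_j}_p\big)_{j\ge0}\big\rVert_q,\qquad \cT(f)=\sum_{z\in\Z^d}\operatorname*{ess\,sup}_{z+[0,1]^d}\sqrt f.
\]
A constant $K_0$ is fixed throughout. For $K>0$ and a Borel set $A\subseteq\R^d$, the class $F_{s,p,q}(K,A)$ consists of the densities $f$ which vanish outside $A$ and satisfy $\norm{f}_{s,p,q}\le K$ and $\cT(f)\le K_0$.
\end{definition}

If $A$ is bounded and $s>1/p$, a bound on $\cT(f)$ follows from the Besov bound. In general, $\cT(f)$ is finite if $f$ lies below a bounded, non-increasing radial function $h$ with $\int h^{1/2}<\infty$. \cite{krebs16} requires such an envelope with $\int h^{1/8}<\infty$.

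Let $Z=\{Z(t):t\in\Z^N\}$ be a random field such that every $Z(t)$ has the density $f$. Write $\cF(B)=\sigma(Z(t):t\in B)$ and
\begin{align*}
\alpha(k)&=\sup\{|\p(E\cap E')-\p(E)\p(E')|:E\in\cF(B),\ E'\in\cF(B')\},\\
\rho(k)&=\sup\{|\operatorname{Corr}(U,U')|:U\in L^2(\cF(B)),\ U'\in L^2(\cF(B'))\},
\end{align*}
where both suprema also run over all $B,B'\subseteq\Z^N$ at distance at least $k$. The first coefficient is the one used by \cite{krebs16}, and $4\alpha(k)\le\rho(k)$. The sets may be interlaced, so these are the coefficients $\alpha^*$ and $\rho^*$ of \cite{br05}.

A \emph{gauge} is a non-decreasing function $\ell:[1,\infty)\to(0,\infty)$ with $\ell(x^2)\le2\ell(x)$. Examples are the positive multiples of $1$, of $\ln(e+\ln x)$ and of $(\ln ex)^a$ for $0<a\le1$. Iterating the defining inequality gives
\begin{align}\label{Gauge}
\ell(x^a)\ge\tfrac a2\,\ell(x)\quad(0<a\le1)\qquad\text{and}\qquad \ell(x)\le2\ell(e)\ln x\quad(x\ge e).
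\end{align}

\begin{condition}\label{Cond}
For a gauge $\ell$ and constants $k_0,c_0,c_1>0$, at least one of the following holds.
\begin{enumerate}
\item[\textnormal{(1)}] $\rho(k)\le e^{-\ell(k)}$ for all $k\ge k_0$.
\item[\textnormal{(2)}] $\ell(x)=\ln(ex)$ and $\alpha(k)\le c_0e^{-c_1k}$ for all $k$. In addition, there is an $\tilde h\ge0$ with $\cT(\tilde h)\le K_0$ such that for $t\ne u$ the pair $(Z(t),Z(u))$ has a density $f_{t,u}$ with $|f_{t,u}(x,y)-f(x)f(y)|\le\tilde h(x)\tilde h(y)$.
\end{enumerate}
\end{condition}

Our subject is (1). With a constant gauge it says no more than $\rho(k_0)<1$. Alternative (2) follows from the hypotheses of Theorem~2.4 in \cite{krebs16}. We carry it along so that every field considered there, stationary or not, is covered.

We observe $Z$ on a finite set $I\subseteq\Z^N$ with $n$ elements and put $\hat\upsilon_{j,\nu}=n^{-1}\sum_{t\in I}\Psi_{j,\nu}(Z(t))$. Let $j_0$ be the smallest and $j_1$ the largest integer $j$ with
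\[
e^{\sqrt{\ln n}}\le m^j\le n\,e^{-\sqrt{\ln n}}.
\]
For the loss index $p'\in[1,\infty)$ and a constant $\kappa>0$ define
\[
H(x)=|x|^{p'}\exp(|x|^{1/3}),\qquad \tau_j=\frac{\kappa\ln n}{\sqrt{\ell(n/m^j)}}.
\]
The exponential series shows that $H$ is convex. The threshold $\hat\lambda_j$ is the largest $\lambda\in[0,3\tau_j/\sqrt n]$ such that
\begin{align}\label{Threshold}
\sum_{\nu\in\cN_1}H\Big(\frac{\sqrt n}{3}\,\big(|\hat\upsilon_{j,\nu}|\wedge\lambda\big)\Big)\le\kappa m^j.
\end{align}
This sum has finitely many nonzero terms and is continuous and non-decreasing in $\lambda$. The rule is a form of the discrepancy principle from inverse problems: the threshold is raised as long as the discarded coefficients could be noise. The estimator is
\begin{align}\label{Estimator}
\hat f=\sum_{\nu\in\cN_0}\hat\upsilon_{j_0,\nu}\Psi_{j_0,\nu}+\sum_{j=j_0}^{j_1}\sum_{\nu\in\cN_1}\hat\upsilon_{j,\nu}\,\ind{|\hat\upsilon_{j,\nu}|>\hat\lambda_j}\,\Psi_{j,\nu}.
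\end{align}

\section{Minimax rates for hard thresholded wavelet density estimation}\label{SecResults}

Throughout, $p'\in[1,\infty)$, $p,q\in[1,\infty]$ and $s>1/p$, and $A$ is bounded if $p'<p$. Put $\epsilon=sp-(p'-p)/2$, $s'=s-(1/p-1/p')^+$ and
\[
\beta=\frac{s}{2s+1}\ \text{ if }\epsilon\ge0,\qquad \beta=\frac{s'}{2s+1-2/p}\ \text{ if }\epsilon<0.
\]
The cases $\epsilon>0$, $\epsilon=0$ and $\epsilon<0$ are the dense, the critical and the sparse zone. Define
\begin{align}\label{Rate}
r_n=\begin{cases}
n^{-\beta}&\text{if }\epsilon>0,\\[1ex]
\Big(\dfrac{(\ln n)^2}{n\,\ell(n)}\Big)^{\beta}(\ln n)^{(1-p/q)^+/p'}&\text{if }\epsilon=0,\\[2ex]
\Big(\dfrac{(\ln n)^2}{n\,\ell(n)}\Big)^{\beta}&\text{if }\epsilon<0.
\end{cases}
\end{align}

\begin{theorem}[Rate of convergence]\label{Upper}
There is a $\kappa_0$, which depends only on $p'$, $N$, $K_0$, the wavelets, and the gauge and the constants of Condition~\ref{Cond}, with the following property. For all $\kappa\ge\kappa_0$ and all $s,p,q,K,A$ there are $C$ and $n_0$ such that
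\[
\big(\E\norm{\hat f-f}_{p'}^{p'}\big)^{1/p'}\le C\,r_n
\]
for every $I\subseteq\Z^N$ with $n\ge n_0$ elements and every field which satisfies Condition~\ref{Cond} and has a marginal density $f\in F_{s,p,q}(K,A)$.
\end{theorem}

For $p'>p$, the bound of \cite{krebs16} is $n^{-\beta}$ times $\ln n$ to the power $3/2-p/(2p')>1$. Even for a constant gauge, the power of $\ln n$ in \eqref{Rate} is $0$ in the dense zone, $2\beta<1$ in the sparse zone and at most $1-(p-1)/p'\le1$ in the critical zone. Moreover, one estimator serves all $s,p,q,K$ and $A$. The next theorem shows that no further gain is possible.

\begin{theorem}[Lower bound]\label{Lower}
Suppose that some $f_0\in F_{s,p,q}(K,A)$ with $\norm{f_0}_{s,p,q}<K$ and $\cT(f_0)<K_0$ is bounded away from zero on a cube. Let $\ell$ be a gauge and $C'>0$. There are $c>0$ and $n_0$ such that, for every $I$ with $n\ge n_0$ elements and $(\operatorname{diam}I)^N\le C'n$,
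\[
\inf_{\tilde f}\ \sup_Z\ \big(\E\norm{\tilde f-f}_{p'}^{p'}\big)^{1/p'}\ge c\,r_n.
\]
The infimum runs over all estimators. The supremum runs over the strictly stationary fields with marginal density $f\in F_{s,p,q}(K,A)$, with $\rho(k)\le e^{-\ell(k)}$ for all $k\ge1$, and with bivariate densities $f_{t,u}(x,y)\le2f_0(x)f_0(y)$ for $t\ne u$. If $\epsilon>0$ or $\liminf\ell(n)/\ln n>0$, i.i.d.\ fields suffice.
\end{theorem}

The assumption on $f_0$ only rules out degenerate classes, and the assumption on $I$ admits the rectangles of \cite{krebs16}. The two theorems identify $r_n$ with $\ell(n)\asymp\ln n$ as the minimax rate for independent data. By a result of \cite{br93}, they can also be expressed through the strong mixing coefficients.

\begin{corollary}[Strongly mixing fields]\label{CorAlpha}
Every strictly stationary field with $\alpha(k)\to0$ satisfies Condition~\ref{Cond}~(1) with $\ell\equiv1$ and some $k_0$.

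Let further $\ell$ be an unbounded gauge and let the assumptions of Theorem~\ref{Lower} hold. Then the minimax risk over the strictly stationary fields with $f\in F_{s,p,q}(K,A)$ and $\alpha(k)\le e^{-\ell(k)}$, $k\ge1$, has the exact order $r_n$. For $\epsilon>0$ this is always the rate of independent data. For $\epsilon\le0$ it is the rate of independent data if and only if $e^{-\ell(k)}=O(k^{-a})$ for some $a>0$.
\end{corollary}

The additional logarithm has a simple origin. A bound $\rho(k_0)<1$ acts like a spectral gap. It forces exponential tails on the empirical coefficients, but not Gaussian ones. The dense zone is governed by typical errors and does not notice the difference. The other zones are governed by the largest of polynomially many errors, which grows from $\sqrt{\ln n/n}$ to $\ln n/\sqrt n$.

Two limitations should be kept in mind. The estimator adapts to the density but not to the dependence, since $\ell$ and $\kappa$ have to be chosen. Furthermore, for $N=1$ the interlaced coefficients dominate those between past and future, so our theorems do not contain the time series results quoted above.

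\section{Examples}\label{SecEx}

We give two fields to which Theorem~\ref{Upper} applies although Condition~\ref{Cond}~(2) fails.

Let $X$ be a stationary Gaussian field whose spectral density satisfies $0<a\le g\le b$. Let $Z(t)=\phi(X(t))$, where the measurable map $\phi$ carries the law of $X(0)$ to the density $f$. If two finitely supported sequences $u,v$ have disjoint supports, their Fourier transforms are orthogonal. Hence
\[
\Big|\int\hat u\,\overline{\hat v}\,g\Big|=\Big|\int\hat u\,\overline{\hat v}\,(g-a)\Big|\le\Big(1-\frac ab\Big)\Big(\int|\hat u|^2g\int|\hat v|^2g\Big)^{1/2}.
\]
The maximal correlation of two jointly Gaussian families equals the supremum over linear combinations \citep{kr60}, so $\rho(1)\le1-a/b$. On the other hand, $\rho(k)\to0$ would force $g$ to have a continuous version \citep{br92}. If $g$ has a jump and $\phi$ is injective, then $Z$ is therefore not strongly mixing at all, by \eqref{Bradley} below.

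The second example has ties. Let the $X(t)$ be i.i.d.\ with density $f$, and let independent coin tosses decide whether $Z(t)=X(t)$ or $Z(t)=X(t+(1,0,\ldots,0))$. Certain neighbors coincide with positive probability and have no joint density. Yet $\rho(2)=0$, and $\hat f$ attains the rates of independent data.

\section{Proofs of the theorems in Section~\ref{SecResults}}\label{SecProofs}

The letters $c,C$ denote positive constants which may change from line to line and never depend on $n$, $I$, $j$, $\nu$ or the particular field. Up to and including Proposition~\ref{Noise}, they do not depend on $s,p,q,K,A$ either. The sample size $n$ is always sufficiently large. For $B\subseteq I$ put
\[
\xi_{j,\nu}(B)=n^{-1/2}\sum_{t\in B}\big(\Psi_{j,\nu}(Z(t))-\upsilon_{j,\nu}\big).
\]

\begin{lemma}\label{Variance}
Let Condition~\ref{Cond} hold and $\cT(f)\le K_0$. There are numbers $v_{j,\nu}\le C$ with $\sum_{\nu\in\cN}\sqrt{v_{j,\nu}}\le Cm^j$ such that $\E\,\xi_{j,\nu}(B)^2\le v_{j,\nu}$ for all $j\ge0$, $\nu\in\cN$ and $B\subseteq I$.
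\end{lemma}

\begin{proof}
For $g\ge0$ let $g_{j,\nu}$ be the essential supremum of $g$ on $M^{-j}(\gamma+[0,L]^d)$. These sets have volume $L^dm^{-j}$, bounded overlap and uniformly bounded diameter. So a unit cube meets at most $Cm^j$ of them, and $\sum_\nu\sqrt{g_{j,\nu}}\le Cm^j\cT(g)$. Also $g_{j,\nu}\le\cT(g)^2$. The variables $X_t=\Psi_{j,\nu}(Z(t))-\upsilon_{j,\nu}$ satisfy $\E X_t^2\le f_{j,\nu}$.

Under (1) we use an argument of \cite{br92}. After splitting $B$ into residue classes modulo $\lceil k_0\rceil$, we may assume that its points are at least $k_0$ apart. Write $S_D=\sum_{t\in D}X_t$ and $\rho=e^{-\ell(1)}$. For each $D\subseteq B$,
\[
\E S_B^2\le(1+\rho)\big(\E S_D^2+\E S_{B\setminus D}^2\big)\le\frac{1+\rho}{1-\rho}\,\E(S_D-S_{B\setminus D})^2.
\]
The average of the last expectation over all $D$ is $\sum_{t\in B}\E X_t^2$. Thus $v_{j,\nu}=Cf_{j,\nu}$ works.

Under (2), for $t\ne u$,
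\[
|\E X_tX_u|\le C\min\{m^{-j}\tilde h_{j,\nu}^2,\ m^j\alpha(|t-u|)\}\le C\,\tilde h_{j,\nu}\sqrt{\alpha(|t-u|)},
\]
and $v_{j,\nu}=C(f_{j,\nu}+\tilde h_{j,\nu})$ works.
\end{proof}

The next lemma is deterministic and describes the effect of the rule \eqref{Threshold} on one level.

\begin{lemma}\label{Determ}
Let $y=\mu+\xi$ be a finitely supported sequence, where $\norm{\xi}_\infty\le\tau$ and $\sum_\nu H(\xi_\nu)\le\Delta$ for some $\tau,\Delta>0$. Let $t$ be the largest number in $[0,3\tau]$ with $\sum_\nu H((|y_\nu|\wedge t)/3)\le\Delta$, and put $e_\nu=y_\nu\ind{|y_\nu|>t}-\mu_\nu$. Then
\[
\norm{e}_\infty\le4\tau,\qquad\sum_\nu H(e_\nu/4)\le\Delta,\qquad\norm{e}_r\le2\norm{\mu}_r\quad(1\le r\le p').
\]
\end{lemma}

\begin{proof}
The first two claims follow from $|e_\nu|\le|\xi_\nu|+|y_\nu|\wedge t$ and the convexity of $H$. If $|y_\nu|>t$ and $|\xi_\nu|\le t/2$, then $|\xi_\nu|\le|\mu_\nu|$. Consequently,
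\[
|e_\nu|\le|\mu_\nu|+|\xi_\nu|\,\ind{|\xi_\nu|>t/2}.
\]
The last term vanishes if $t=3\tau$. Otherwise, continuity gives $t>0$ and $\sum_\nu H((|y_\nu|\wedge t)/3)=\Delta$. Since $|y_\nu|\wedge t\le|\xi_\nu|+|\mu_\nu|\wedge t$, convexity yields $\Delta\le\frac13\Delta+\frac23\sum_\nu H((|\mu_\nu|\wedge t)/2)$. The function $H(x)/x^r$ is non-decreasing on $(0,\infty)$. If $h$ is its value at $t/2$, then
\[
h\sum_\nu|\xi_\nu|^r\ind{|\xi_\nu|>t/2}\le\sum_\nu H(\xi_\nu)\le\Delta\le\sum_\nu H\big((|\mu_\nu|\wedge t)/2\big)\le h\,\norm{\mu/2}_r^r.
\]
This proves the third claim.
\end{proof}

We now check that the noise meets the assumptions of this lemma with high probability.

\begin{proposition}\label{Noise}
Let Condition~\ref{Cond} hold and $\cT(f)\le K_0$. There is a $\kappa_0$ such that, with probability at least $1-n^{-2p'}$, for all $j_0\le j\le j_1$,
\[
\sup_{\nu\in\cN}|\xi_{j,\nu}(I)|\le\frac{\kappa_0\ln n}{\sqrt{\ell(n/m^j)}}\qquad\text{and}\qquad\sum_{\nu\in\cN}H(\xi_{j,\nu}(I))\le\kappa_0m^j.
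\]
\end{proposition}

\begin{proof}
Tile $\Z^N$ by the cubes $kz+\{0,\ldots,k-1\}^N$ and color them with $2^N$ colors according to $z$ modulo $2$. Distinct cubes of one color are more than $k$ apart. If $k\ge(\ln n)^2$, the blocks of observations in the cubes of one color therefore satisfy \eqref{TwoPart} with $\rho=e^{-\ell(k)}$ and $\delta=c_0e^{-c_1(\ln n)^2}$, under either alternative of Condition~\ref{Cond}.

\emph{The supremum.} Take $k=\lceil(n/m^j)^{1/(4N)}\rceil$. Then $k\ge(\ln n)^2$, and $\ell(k)\ge\ell(n/m^j)/(8N)$ by \eqref{Gauge}. One cube contributes at most
\[
Ck^N(m^j/n)^{1/2}\le C(m^j/n)^{1/4}\le Ce^{-\sqrt{\ln n}/4}
\]
to $|\xi_{j,\nu}(B)|$. We apply Theorem~\ref{Bernstein} to each color, with $l_0=\ell(1)$ and the variance bound of Lemma~\ref{Variance}. This gives, for all $B\subseteq I$,
\begin{align}\label{Tail}
\p\Big(|\xi_{j,\nu}(B)|>\frac{Cx}{\sqrt{\ell(n/m^j)\wedge x}}\Big)\le2^Ne^{-x},\qquad x_0\le x\le8p'\ln n.
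\end{align}
Choose $x=8p'\ln n$ and recall that $\ell(n/m^j)\le C\ln n$. Together with Chebyshev's inequality we obtain, for a suitable $\kappa_1$,
\[
\p\Big(|\xi_{j,\nu}(I)|>\frac{\kappa_1\ln n}{\sqrt{\ell(n/m^j)}}\Big)\le\min\{2^Nn^{-8p'},v_{j,\nu}\}\le Cn^{-4p'}\sqrt{v_{j,\nu}}.
\]
The sum over $\nu$ and $j$ is at most $Cn^{1-4p'}$.

\emph{The sum.} By \eqref{Tail} there is a $C_2\ge\kappa_1/\sqrt{\ell(1)}$ such that $X=2^{N+1}|\xi_{j,\nu}(B)|$ satisfies $\p(X>C_2x)\le Ce^{-x}$ for $0\le x\le8p'\ln n$. Put $\Lambda=8p'C_2\ln n$. Let $\tilde H$ agree with $H$ on $[-\Lambda,\Lambda]$ and follow the tangents outside this interval. Then $\tilde H$ is convex with Lipschitz constant $H'(\Lambda)\le\exp(C(\ln n)^{1/3})$. As $X\le Cn$,
\[
\E\tilde H(X)^2\le\E H(X\wedge\Lambda)^2+CH'(\Lambda)^2n^{2-8p'}\le C.
\]
Distinguishing $X\le1$ from $X>1$, we find $\E\tilde H(X)\le e\,\E X+C\,\p(X>1)^{1/2}\le C\sqrt{v_{j,\nu}}$. Hence the statistic
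\[
T(B)=\sum_{\nu\in\cN}\tilde H\big(2^{N+1}\xi_{j,\nu}(B)\big)
\]
satisfies $\E T(B)\le Cm^j$ for every $B\subseteq I$.

Now take $k=\lceil(\ln n)^2\rceil$ and let $B_i$ be the nonempty intersections of $I$ with the cubes of one color. By \eqref{Basic}, adding or removing a site changes $T(B)$ by at most $CH'(\Lambda)(m^j/n)^{1/2}$. Moreover, $\sum_i|B_i|^2\le k^Nn$. So $T_D=T(\bigcup_{i\in D}B_i)$ satisfies \eqref{Differences} everywhere with $\sigma=m^{j/2}\exp(C(\ln n)^{1/3})$. Since $j\ge j_0$, we have $m^j/\sigma\ge(\ln n)^2$.

We use Lemma~\ref{Splitting} with $\rho=e^{-\ell(1)}$, $\eta=(1-\rho)/2$, $\vartheta=\rho+\eta$, $u=m^j$, and $t_0=Cm^j$ from Markov's inequality. Outside an event of probability $Ce^{-c(\ln n)^2}$, each color class can be split into two sets on which $T$ is at most $Cm^j$. These $2^{N+1}$ sets partition $I$, so $\sum_\nu\tilde H(\xi_{j,\nu}(I))\le Cm^j$ by convexity. On the event from the first part, $|\xi_{j,\nu}(I)|\le\Lambda$ and $\tilde H$ may be replaced by $H$. A union bound over $j$ ends the proof.
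\end{proof}

For the rest of the section we abbreviate
\[
\varsigma=s+\frac12-\frac1p>\frac12,\qquad\lambda_n=\frac{\ln n}{\sqrt{n\,\ell(n)}}.
\]
By \eqref{Gauge}, $n^{-1/2}\le\lambda_n\le Cn^{-1/2}\ln n$.

\begin{proof}[Proof of Theorem~\ref{Upper}]
By \eqref{Basic} we always have $\norm{\hat f}_{p'}\le C\sum_{j\le j_1}m^j\le Cn$, and $f\le K_0^2$. The exceptional event of Proposition~\ref{Noise} thus contributes at most $C/n$ to the risk, and we work on its complement.

Let $e_j$ be the difference between the mother coefficients of $\hat f$ and of $f$ on level $j\ge j_0$, so that $e_j=-\upsilon_j$ for $j>j_1$. Put $E_j=\sum_{\nu\in\cN_1}e_{j,\nu}\Psi_{j,\nu}$, and let $E_{\rm lin}$ be the error of the first sum in \eqref{Estimator}. As $f\in L^2$, we have $|\hat f-f|\le|E_{\rm lin}|+\sum_{j\ge j_0}|E_j|$ almost everywhere.

Note that $|x|^r\le C_rH(x)$ for $r\in[p',\infty)$. Proposition~\ref{Noise} and \eqref{Basic} give $\norm{E_{\rm lin}}_{p'}\le C(m^{j_0}/n)^{1/2}=n^{-1/2+o(1)}$, which is negligible because $\beta<1/2$. Lemma~\ref{Determ} applies to $y=\sqrt n\,(\hat\upsilon_{j,\nu})_{\nu\in\cN_1}$ with $\tau=\tau_j$ and $\Delta=\kappa m^j$. Its second claim yields
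\begin{align}\label{VarBound}
\norm{E_j}_r\le C_r(m^j/n)^{1/2},\qquad p'\le r<\infty,\quad j_0\le j\le j_1.
\end{align}

Let first $p\ge p'$. If $p>p'$, then $\upsilon_j$ has at most $Cm^j$ nonzero entries. So in any case $\norm{\upsilon_j}_{p'}\le Cm^{-j(s+1/2-1/p')}$, and the third claim of Lemma~\ref{Determ} gives $\norm{E_j}_{p'}\le Cm^{-js}$ for all $j\ge j_0$. We use \eqref{VarBound} for $m^j\le n^{1/(2s+1)}$ and this bound otherwise. The sum is at most $Cr_n$.

From now on $p<p'$. Put $a_j=m^{j\varsigma}\norm{\upsilon_j}_p$, so that $\norm{a}_q\le K$. For all $j\ge j_0$,
\[
\norm{e_j}_p\le2a_jm^{-j\varsigma}\qquad\text{and}\qquad\norm{e_j}_\infty\le C\lambda_n.
\]
The first bound comes from Lemma~\ref{Determ}, and it implies the second if $m^j>n^{1/(2\varsigma)}$. If $m^j\le n^{1/(2\varsigma)}$, then $j\le j_1$ and $\ell(n/m^j)\ge c\,\ell(n)$, and the second bound is the first claim of the lemma. By \eqref{Basic},
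\begin{align}\label{ThreeBounds}
\norm{E_j}_p\le Ca_jm^{-js},\qquad\norm{E_j}_{p'}\le Cm^{-js'},\qquad\norm{E_j}_\infty\le C\lambda_nm^{j/2}.
\end{align}
The identity $s'(2s+1)-2s\varsigma=2\epsilon/(pp')$ shows that $\beta\le s'/(2\varsigma)<s'$. Hence $\sum_{j>j_1}\norm{E_j}_{p'}\le n^{-s'+o(1)}$ is negligible, and only the levels $j_0\le j\le j_1$ remain.

\emph{The case $\epsilon>0$.} For $r>p'$ define $\vartheta$ by $1/p'=\vartheta/p+(1-\vartheta)/r$. As $r\to\infty$, the number $s\vartheta-(1-\vartheta)/2$ tends to $\epsilon/p'$. Fix an $r$ for which it is positive. By H\"older's inequality,
\[
\norm{E_j}_{p'}\le C\,m^{-js\vartheta}(m^j/n)^{(1-\vartheta)/2}.
\]
This bound decreases geometrically in $j$ and has the order $r_n$ at $m^j=n^{1/(2s+1)}$. The lower levels are covered by \eqref{VarBound}.

\emph{The case $\epsilon<0$.} From \eqref{ThreeBounds} we get $\norm{E_j}_{p'}\le C\min\{\lambda_n^{1-p/p'}m^{-j\epsilon/p'},\,m^{-js'}\}$. The first term increases and the second decreases geometrically. They meet at $m^{j\varsigma}=1/\lambda_n$, where both equal $\lambda_n^{s'/\varsigma}=r_n$.

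\emph{The case $\epsilon=0$.} Here $p'=p(2s+1)$. We balance the levels pointwise, in the manner of \cite{hed72}. With $E^*=\max_{j_0\le j\le j_1}m^{js}|E_j|$,
\[
\sum_{j=j_0}^{j_1}|E_j|\le\sum_{j\in\Z}\min\{E^*m^{-js},\,C\lambda_nm^{j/2}\}\le C\,(E^*)^{p/p'}\lambda_n^{1-p/p'}.
\]
Moreover, $\int(E^*)^p\le C\sum_{j\le j_1}a_j^p\le C(\ln n)^{(1-p/q)^+}$. Since $1-p/p'=2\beta$, the claim follows.
\end{proof}

The reduction in the next proof is a variant of Assouad's method, and the use of many levels in the critical zone goes back to \cite{djkp97}. The new part is the random field in Steps 3 and 4. In it, a rare hidden event imitates a large wavelet coefficient on the whole sampling region.

\begin{proof}[Proof of Theorem~\ref{Lower}]
Let $f_0\ge c_*>0$ on the cube $Q_0$.

\emph{Step 1: reduction to tests.} Let $\psi_\nu$, $\nu\in V$, be finitely many wavelets of the form $\Psi_{j(\nu),(1,\gamma)}$ with disjoint supports in $Q_0$, and let $b_\nu>0$. Suppose that $V$ is divided into groups $g$ of size $G$, on each of which $j(\nu)=j(g)$ and $b_\nu=b_g$ are constant. A configuration is a set $\omega\subseteq V$ with at most one element in each group. Let $P_\omega$ be the law of the sample from a field with marginal density $f_\omega=f_0+\sum_{\nu\in\omega}b_\nu\psi_\nu$. Assume that
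\begin{align}\label{Chi}
\chi^2\Big(\frac1G\sum_{\nu\in g}P_{\omega\cup\{\nu\}},\,P_\omega\Big)\le1\qquad\text{whenever }\omega\cap g=\emptyset.
\end{align}
Then every estimator satisfies
\begin{align}\label{Assouad}
\max_\omega\E_\omega\norm{\tilde f-f_\omega}_{p'}^{p'}\ge c\sum_gb_g^{p'}m^{j(g)(p'/2-1)}.
\end{align}
To see this, draw $\omega$ at random: independently for each group, $\omega\cap g$ is empty with probability $1/2$ and a uniformly chosen singleton otherwise. Let $S_g$ be the union of the supports in $g$ and $d_g=b_g\norm{\psi_\nu}_{p'}$ for $\nu\in g$. Consider the test which declares $\omega\cap g\neq\emptyset$ if $\norm{\tilde f-f_0}_{L^{p'}(S_g)}>d_g/2$. The laws in \eqref{Chi} have total variation distance at most $1/2$, so the test errs with probability at least $1/4$. If it errs, then $\norm{\tilde f-f_\omega}_{L^{p'}(S_g)}\ge d_g/2$. Summation over $g$ gives \eqref{Assouad}.

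\emph{Step 2: independent fields.} For i.i.d.\ observations, the likelihood ratios $\Lambda_\nu=dP_{\omega\cup\{\nu\}}/dP_\omega$ satisfy $\E_\omega\Lambda_\nu\Lambda_{\nu'}=1$ for distinct $\nu,\nu'\in g$ and $\E_\omega\Lambda_\nu^2\le\exp(nb_g^2/c_*)$. So \eqref{Chi} holds if $nb_g^2\le c_*\ln(G+1)$.

\emph{Step 3: dependent fields.} Let $G=\lceil n^{c_2}\rceil$ for some $c_2>0$, and suppose that $m^{j(\nu)}\le n^{1/(2\varsigma)}$ on $V$. We claim that for each sufficiently small $\zeta>0$ there are stationary fields which obey the bounds of the theorem on $\rho$ and $f_{t,u}$, satisfy \eqref{Chi} and have amplitudes
\begin{align}\label{Amplitude}
c\,\zeta\lambda_n\le b_\nu\le C\zeta\lambda_n,
\end{align}
where $c$ and $C$ do not depend on $\zeta$.

Put $R=\operatorname{diam}I$ and $l=\max\{\ell(2R),1\}$. As $n\le(R+1)^N$ and $R^N\le C'n$, \eqref{Gauge} gives $l\asymp\ell(n)$. Let
\[
\eta=e^{-(2N+5)l},\qquad J=\Big\lfloor\frac{c_2\ln n}{2(2N+5)\,l}\Big\rfloor.
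\]
If $\ell(n)\ge c\ln n$, and in particular if $J=0$, then Step 2 proves the claim with $b_\nu=\zeta\lambda_n$. So let $J\ge1$, which implies $J\asymp(\ln n)/l$.

Let $w=(w_{\nu,u}:\nu\in V,u\in\Z^N)$ be i.i.d.\ with values in $\{0,1,\ldots\}$ and
\[
\p(w_{\nu,u}=i)=\eta^iR^{-N}\,\p(w_{\nu,u}=0),\qquad i\ge1.
\]
Then $\p(w_{\nu,u}=0)\ge\exp(-2\eta R^{-N})$. The moving sums $W_\nu(t)=\sum_{|u-t|\le R}w_{\nu,u}$ satisfy $\E W_\nu(t)\le4\cdot3^N\eta\le1/4$. Put $W_\nu^\omega\equiv J$ for $\nu\in\omega$ and $W_\nu^\omega=W_\nu$ otherwise. Define
\[
\pi_\nu=\frac{c_*\norm{\psi_\nu^+}_1}{2\norm{\psi_\nu}_\infty}\asymp m^{-j(\nu)},\qquad\delta_\nu=\zeta\sqrt{\frac{l}{n\pi_\nu}}.
\]
Given $w$, let the $Z(t)$ be independent with the densities
\begin{align}\label{CondDensity}
f_0+\sum_{\nu\in V}\frac{c_*}{4\norm{\psi_\nu}_\infty}\Big(\E e^{-\delta_\nu W_\nu(0)}-e^{-\delta_\nu W_\nu^\omega(t)}\Big)\psi_\nu.
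\end{align}
These lie between $3f_0/4$ and $5f_0/4$, which gives the bound on $f_{t,u}$. The field is strictly stationary, and its marginal density is $f_\omega$ with
\[
b_\nu=\frac{c_*}{4\norm{\psi_\nu}_\infty}\big(\E e^{-\delta_\nu W_\nu(0)}-e^{-\delta_\nu J}\big).
\]
The restriction on the levels ensures $\delta_\nu J\le1$. Hence $e^{-\delta_\nu J}\le1-\delta_\nu J/2$, while $\E e^{-\delta_\nu W_\nu(0)}\ge1-\delta_\nu/4$. The difference therefore lies between $\delta_\nu J/4$ and $\delta_\nu J$, and \eqref{Amplitude} follows.

To verify \eqref{Chi}, let $\mathcal E_\nu$ be the event that $W_\nu\equiv J$ on $I$. It occurs if $w_{\nu,u}=J$ at one site $u\in I$ and $w_{\nu,\cdot}$ vanishes at all other sites within distance $R$ of $I$. Thus
\[
\p(\mathcal E_\nu)\ge n\,\eta^JR^{-N}\exp\big(-2\eta R^{-N}(3R+1)^N\big)\ge c\,n^{-c_2/2}\ge1/G.
\]
The sample arises from the array $(W_\nu^\omega(t))_{\nu\in V,t\in I}$ through a Markov kernel which does not depend on $\omega$. It therefore suffices to prove \eqref{Chi} for the laws of this array. For them, adding $\nu$ to $\omega$ amounts to conditioning on $\mathcal E_\nu$. The likelihood ratios $\mathbf 1_{\mathcal E_\nu}/\p(\mathcal E_\nu)$, $\nu\in g$, are independent with variance at most $G$. So their average has variance at most one.

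\emph{Step 4: the correlation coefficients.} By construction $\rho(k)=0$ for $k>2R$. It remains to show that $\rho(1)\le e^{-l}$. If $U,U'$ are centered functions of $Z$ on disjoint sets, then $\E UU'=\E(U\,\E[U'|w])$. Hence $\rho(1)$ is at most the maximal correlation $\rho(w,Z)$ of Appendix~\ref{AppCorr}.

We generate $Z$ in a way which separates the contributions of different weights. Put $g_\nu^\pm=\psi_\nu^\pm/\norm{\psi_\nu^+}_1$. The density \eqref{CondDensity} equals
\[
f_*+\sum_{\nu\in V}\pi_\nu\Big\{\tfrac12e^{-\delta_\nu W_\nu^\omega(t)}g_\nu^-+\big(1-\tfrac12e^{-\delta_\nu W_\nu^\omega(t)}\big)g_\nu^+\Big\},
\]
where $f_*$ does not depend on $w$, and $f_*\ge f_0/2$ because $\pi_\nu g_\nu^\pm\le c_*/2$. Let $X(t)\in V\cup\{*\}$ be i.i.d.\ labels, independent of $w$, with $\p(X(t)=\nu)=\pi_\nu$. Tile $\Z^N$ by cubes $Q$ of $R^N$ sites, and let $Q^*$ be the union of $Q$ and its $3^N-1$ neighbors. For $\nu\notin\omega$ and each $t\in Q^*$ with $X(t)=\nu$, toss a coin $Y_{\nu,Q}(t)$ with success probability
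\[
2^{-1/3^N}\exp\Big(-\delta_\nu\sum_{u\in Q,\,|u-t|\le R}w_{\nu,u}\Big).
\]
The coins are independent given $(w,X)$. All $3^N$ coins at such a site $t$ succeed with probability $\frac12e^{-\delta_\nu W_\nu(t)}$. In this case we draw $Z(t)$ from $g_\nu^-$, and otherwise from $g_\nu^+$. At sites with $X(t)\in\omega\cup\{*\}$, the weights are not needed to draw $Z(t)$. So $Z$ is a function of $(X,Y)$ and of independent randomness. With $w_{\nu,Q}=(w_{\nu,u})_{u\in Q}$, Lemma~\ref{Tensor} gives
\[
\rho(w,Z)\le\rho\big(w,(X,Y)\big)\le\sup_{\nu\notin\omega,\,Q}\rho\big(w_{\nu,Q},(X,Y_{\nu,Q})\big).
\]

We bound the last expression with Lemma~\ref{Parent}. The zero vector has probability at least $e^{-2\eta}\ge1/2$. Order $Q$, and define the parent of a nonzero vector by lowering its first nonzero entry by one. A child of a vector arises either by raising its first nonzero entry, which multiplies the probability by $\eta$, or by turning an earlier zero into a one, which multiplies it by $\eta R^{-N}$. The children together thus have at most $2\eta$ times the probability of their parent.

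Passing from a parent to a child multiplies each success probability $P\le2^{-1/3^N}$ by $1$ or by $e^{-\delta_\nu}$. The $\chi^2$-divergence between the two coins is at most $\delta_\nu^2P/(1-P)\le C\delta_\nu^2$. Given $w_{\nu,Q}$, the pairs $(X(t),Y_{\nu,Q}(t))$ are independent, and a site of $Q^*$ carries a coin with probability $\pi_\nu$. We may therefore take
\[
\Xi=(1+C\pi_\nu\delta_\nu^2)^{(3R)^N}\le e^{C\zeta^2l}\le e^l
\]
for small $\zeta$. Lemma~\ref{Parent} yields $\rho(1)^2\le6\eta e^l\le e^{-2l}$. This proves the claim of Step 3.

\emph{Step 5: choice of the wavelets.} The sets $M^{-j}(\gamma+[0,L+1)^d)$, $\gamma\in(L+1)\Z^d$, tile $\R^d$, and their diameter decreases geometrically in $j$. For $j\ge c\ln n$, a box in $Q_0$ with volume $v$ and sides of length at least $c/\ln n$ therefore contains $c\,v\,m^j$ disjoint supports of level $j$. In each of the following three cases, $\norm{f_\omega-f_0}_{s,p,q}\le C\zeta$ and $\max_\omega\norm{f_\omega-f_0}_\infty\to0$. Hence all $f_\omega$ belong to $F_{s,p,q}(K,A)$ if $\zeta$ is small.

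If $\epsilon>0$, we take one level with $m^j\asymp n^{1/(2s+1)}$, $\lceil cm^j\rceil$ groups of size $G=1$, and $b_g=\zeta n^{-1/2}$. Step 2 applies, and \eqref{Assouad} gives the bound $c(m^j/n)^{p'/2}\asymp r_n^{p'}$.

If $\epsilon<0$, or if $\epsilon=0$ and $q\le p$, we take a single group on the highest level with $m^{j\varsigma}\le1/\lambda_n$, and $c_2=1/(4\varsigma)$. Step 3 applies, and \eqref{Assouad} gives $c\lambda_n^{p'}m^{j(p'/2-1)}\asymp\lambda_n^{p's'/\varsigma}=r_n^{p'}$.

Finally, let $\epsilon=0$ and $q>p$. Fix $1/(2s+1)<a_1<a_2<1/(2\varsigma)$ and use all levels with $n^{a_1}\le m^j\le n^{a_2}$. Their number has the order $\ln n$. Cut $Q_0$ into this many equal slabs, one for each level, and place
\[
k_j=\big\lfloor(\ln n)^{-p/q}(\lambda_nm^{j\varsigma})^{-p}\big\rfloor
\]
groups of level $j$ into its slab. The choice of $a_2$ ensures $\min_jk_j\to\infty$. With $2c_2=p(a_1(s+1/2)-1/2)>0$ we have $k_j\le m^jn^{-2c_2}$, so the slab has room for $k_jG$ supports. The Besov bound holds because $m^{j\varsigma}\lambda_nk_j^{1/p}\le(\ln n)^{-1/q}$. Since $p'/2-1=p\varsigma$, Step 3 and \eqref{Assouad} give
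\[
c\sum_jk_j\lambda_n^{p'}m^{jp\varsigma}\asymp\lambda_n^{p'-p}(\ln n)^{1-p/q}=r_n^{p'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorAlpha}]
A strictly stationary field with $\alpha(k)\to0$ satisfies
\begin{align}\label{Bradley}
\rho(k)\le2\pi\alpha(k),\qquad k\ge1.
\end{align}
This is due to \cite{br93}, and we recall the argument. Let $U,U'$ be bounded standardized functions of $Z$ on two finite sets at distance at least $k$, with correlation $r>0$. Take $i$ translates of the pair $(U,U')$. As the shifts move apart, these converge in law to independent copies, while the sum of the first and the sum of the second components still depend on sets at distance at least $k$. If $i\to\infty$ and the shifts move apart fast enough, the normalized sums converge to a Gaussian pair with correlation $r$. The probability of the positive quadrant gives $\arcsin(r)/(2\pi)\le\alpha(k)$, and \eqref{Bradley} follows.

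The first claim is now immediate. If $\ell$ is unbounded and $\alpha(k)\le e^{-\ell(k)}$, then Condition~\ref{Cond}~(1) holds with the gauge $\ell/2$ and a $k_0$ which depends only on $\ell$. So Theorem~\ref{Upper} gives the upper bound. The lower bound follows from Theorem~\ref{Lower} and $\alpha(k)\le\rho(k)$. The last two claims can be read off \eqref{Rate}.
\end{proof}

\appendix

\section{Exponential inequalities without a mixing rate}\label{AppExp}

Let $(Y_i:i\in\cI)$ be a finite family of random elements. We assume that, for all disjoint $D,D'\subseteq\cI$ and all $E\in\sigma(Y_i:i\in D)$ and $E'\in\sigma(Y_i:i\in D')$,
\begin{align}\label{TwoPart}
\p(E\cap E')\le\p(E)\p(E')+\rho\sqrt{\p(E)\p(E')}+\delta.
\end{align}
This is an interlaced form of the two-part mixing condition described in \citet[Section~2.4]{br05}.

\cite{br92} and \cite{bs93} split the index set at random to derive moment inequalities under $\rho<1$; see also \cite{pg99}. Inequalities of Bernstein type, such as those of \cite{mpr09} and \cite{vkf17}, rely on the decay of the coefficients instead. We combine the random splitting with concentration on the discrete cube. The passage from a contraction to an exponential tail is in the spirit of \cite{gm83}.

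\begin{lemma}\label{Splitting}
Assume \eqref{TwoPart}. For each $D\subseteq\cI$ let $T_D$ be a real, $\sigma(Y_i:i\in D)$-measurable random variable with $\p(T_D>t_0)\le\eta$. Let $0<\rho+\eta\le\vartheta<1$ and $h=\ln(1/\vartheta)$. Suppose that, for a constant $\sigma>0$ and on an event $\Omega_0$,
\begin{align}\label{Differences}
\sum_{i\in\cI}\big((T_D-T_{D\triangle\{i\}})^+\big)^2\le\sigma^2\qquad\text{for all }D\subseteq\cI.
\end{align}
Then, for all $u>0$,
\[
\p\Big(\min_{D\subseteq\cI}\max\{T_D,T_{\cI\setminus D}\}>t_0+u\Big)\le\frac{2}{\sqrt\vartheta-\vartheta}\Big\{\exp\Big(-\frac{u\,(h\wedge\sqrt h)}{3\sigma}\Big)+\delta+\p(\Omega_0^c)\Big\}.
\]
\end{lemma}

\begin{proof}
The truncated variables $U_D=(T_D-t_0)^+\wedge u$ also satisfy \eqref{Differences}. For $t\ge0$ we have $\p(U_D>t)\le\eta$, so \eqref{TwoPart} implies
\[
\p(U_D>t,\,U_{\cI\setminus D}>t)\le\frac\vartheta2\big\{\p(U_D>t)+\p(U_{\cI\setminus D}>t)\big\}+\delta.
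\]
Let $\mathbf D$ be a uniformly distributed subset of $\cI$, independent of everything else, and put $U=U_{\mathbf D}$ and $U'=U_{\cI\setminus\mathbf D}$. Averaging over $D$ gives $\p(U\wedge U'>t)\le\vartheta\,\p(U>t)+\delta$. We integrate against $\lambda e^{\lambda t}$ over $[0,u]$, where $\lambda=(h\wedge\sqrt h)/(3\sigma)$:
\begin{align}\label{Contraction}
\E e^{\lambda(U\wedge U')}\le1+\vartheta\,\E e^{\lambda U}+\delta e^{\lambda u}.
\end{align}

For a bound in the opposite direction, fix an outcome in $\Omega_0$. Let $\E_{\mathbf D}$ be the average over $\mathbf D$ and $\mu=\E_{\mathbf D}U=\E_{\mathbf D}U'$. A function on the discrete cube with the property \eqref{Differences} satisfies
\[
\E_{\mathbf D}(U-\mu)^2\le\sigma^2\qquad\text{and}\qquad\E_{\mathbf D}e^{\lambda(U-\mu)}\le e^{\lambda^2\sigma^2/2}\quad(\lambda>0).
\]
These bounds follow from the Efron--Stein inequality and from Herbst's argument \citep[Sections~3.1 and~5.2]{blm13}. The first gives $\E_{\mathbf D}(U\wedge U')=\mu-\frac12\E_{\mathbf D}|U-U'|\ge\mu-\sigma$. By Jensen's inequality and the second,
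\[
\E_{\mathbf D}e^{\lambda(U\wedge U')}\ge e^{\lambda\mu-\lambda\sigma}\ge e^{-\lambda\sigma-\lambda^2\sigma^2/2}\,\E_{\mathbf D}e^{\lambda U}\ge\sqrt\vartheta\ \E_{\mathbf D}e^{\lambda U},
\]
because $\lambda\sigma+\lambda^2\sigma^2/2\le h/3+h/18\le h/2$. The left-hand side of \eqref{Contraction} is therefore at least $\sqrt\vartheta\,\E e^{\lambda U}-e^{\lambda u}\p(\Omega_0^c)$. It follows that
\[
\p(U=u)\le e^{-\lambda u}\,\E e^{\lambda U}\le\frac{e^{-\lambda u}+\delta+\p(\Omega_0^c)}{\sqrt\vartheta-\vartheta}.
\]
On the event of the lemma we have $U=u$ or $U'=u$, so its probability is at most $2\p(U=u)$.
\end{proof}

\begin{theorem}\label{Bernstein}
For each $l_0>0$ there are $C$ and $x_0$ with the following property. Let the $Y_i$ be real with $|Y_i|\le b$, and let \eqref{TwoPart} hold with $\rho=e^{-l}$ for some $l\ge l_0$. Suppose that $S_D=\sum_{i\in D}Y_i$ satisfies $\E S_D^2\le v$ for all $D\subseteq\cI$. Then, for all $x\ge x_0$ with $\delta\le e^{-3x}$,
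\[
\p\Big(|S_\cI|>C\,(\sqrt v+bx)\,\frac{x}{\sqrt{l\wedge x}}\Big)\le e^{-x}.
\]
\end{theorem}

\begin{proof}
We may assume that $b>0$. Put $\eta_0=(1-e^{-l_0})/2$ and $\vartheta_0=1-\eta_0\ge\rho+\eta_0$. With these parameters, the bound of Lemma~\ref{Splitting} reads $C_0\{e^{-cu/\sigma}+\delta+\p(\Omega_0^c)\}$, where $C_0$ and $c$ depend only on $l_0$. Choose $x_0\ge4$ with $e^{x_0}\ge1+2C_0$.

We first control $Q_D=\sum_{i\in D}Y_i^2$. As $Q_\cI$ is the average of $(S_D-S_{\cI\setminus D})^2$ over all $D$, we have $\E Q_\cI\le4v$. So $T_D=\sqrt{Q_D}$ exceeds $t_0=(4v/\eta_0)^{1/2}$ with probability at most $\eta_0$. The sum in \eqref{Differences} vanishes if $Q_D=0$ and is at most $\sum_{i\in D}Y_i^4/Q_D\le b^2$ otherwise. Put
\[
\sigma=\sqrt2\,(t_0+3bx/c),\qquad\Omega_0=\{Q_\cI\le\sigma^2\}.
\]
Since $Q_\cI\le2\max\{Q_D,Q_{\cI\setminus D}\}$, Lemma~\ref{Splitting} gives $\p(\Omega_0^c)\le2C_0e^{-3x}$. Hence $\delta+\p(\Omega_0^c)\le e^{-2x}$.

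Next, let $\phi(y)$ be the smallest $t\ge0$ such that $\p(|S_B|>t)\le e^{-y}$ for all $B\subseteq\cI$. For each $B$ we apply Lemma~\ref{Splitting} to the subfamily indexed by $B$, with $T_D=|S_D|$. Condition \eqref{Differences} holds on $\Omega_0$, and $|S_B|\le2\max\{T_D,T_{B\setminus D}\}$. The parameters $\eta_0,\vartheta_0,t_0$ and $u=\sigma(y+\ln(2C_0))/c$ yield
\begin{align}\label{Crude}
\phi(y)\le C\sigma y,\qquad1\le y\le x.
\end{align}
This proves the theorem if $l<2$.

Let now $2\le y\le l$ and $y\le z\le x$. We apply the lemma once more, with $\phi(y)$ in place of $t_0$, $\eta=e^{-y}$, $\vartheta=e^{-y/2}\ge\rho+\eta$ and $u=13\sigma z/\sqrt y$. Its bound is then at most $6e^{z/4}(e^{-3z}+e^{-2x})\le e^{-z}$. Thus
\begin{align}\label{Recursion}
\phi(z)\le2\phi(y)+26\,\sigma z/\sqrt y.
\end{align}
Let $\Gamma$ be the supremum of $\phi(z)/(\sigma\sqrt z)$ over $1\le z\le l\wedge x$, which is finite by \eqref{Crude}. We use \eqref{Crude} for $z\le32$ and \eqref{Recursion} with $y=z/16$ otherwise. This gives $\Gamma\le\max\{C,\,\Gamma/2+104\}$, so $\Gamma$ is bounded in terms of $l_0$. Finally, \eqref{Recursion} with $y=l\wedge x$ and $z=x$ shows that $\phi(x)\le C\sigma x/\sqrt{l\wedge x}$.
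\end{proof}

\section{Two bounds on maximal correlations}\label{AppCorr}

The maximal correlation $\rho(w,O)$ of two random elements is the supremum of $\norm{\E[g(w)|O]}_2$ over all centered $g(w)$ with variance one. It is symmetric in its arguments. The first lemma extends the tensorization property, see \cite{wit75}, to channels which share a random design.

\begin{lemma}\label{Tensor}
Let $X$, the $w_\iota$ and the $U_\iota$ be independent, where $\iota$ runs through a countable set. Let $Y_\iota$ be a measurable function of $(X,w_\iota,U_\iota)$. Then $\rho(w,(X,Y))\le\sup_\iota\rho(w_\iota,(X,Y_\iota))$.
\end{lemma}

\begin{proof}
Call the supremum $\bar\rho$. It suffices to consider a centered $g$ which depends on finitely many coordinates of $w$. Let $g=\sum_{S\ne\emptyset}g_S$ be its orthogonal Hoeffding decomposition, in which $g_S$ depends on $(w_\iota)_{\iota\in S}$ and is centered in each of these variables.

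Given $X$, the pairs $(w_\iota,Y_\iota)$ are independent. So $h_S=\E[g_S|X,Y]$ depends only on $X$ and $(Y_\iota)_{\iota\in S}$. Write $w_{-\iota}$ for the coordinates other than $w_\iota$. If $\iota\in S\setminus S'$, then $w_\iota$ is independent of $(w_{-\iota},h_{S'})$, and $\E h_Sh_{S'}=\E g_Sh_{S'}=0$. Hence the $h_S$ are orthogonal. For $\iota\in S$,
\[
\norm{h_S}_2\le\norm{\E[g_S|X,Y,w_{-\iota}]}_2=\norm{\E[g_S|X,Y_\iota,w_{-\iota}]}_2\le\bar\rho\,\norm{g_S}_2,
\]
because $w_{-\iota}$ is independent of $(w_\iota,X,Y_\iota)$ and $g_S$ is centered in $w_\iota$. It remains to sum the squares.
\end{proof}

\begin{lemma}\label{Parent}
Let $w$ have the law $\pi$ on a countable set which contains a state $0$ with $\pi(0)\ge1/2$. Given $w=a$, let $O$ have the positive density $p_a$ with respect to a fixed measure. Suppose that each state $a\ne0$ has a parent $a'$ such that $\int p_a^2/p_{a'}\le\Xi$, and that $\sum_{a:\,a'=b}\pi(a)\le\eta'\pi(b)$ for all $b$. Then $\rho(w,O)^2\le3\eta'\,\Xi$.
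\end{lemma}

\begin{proof}
Let $g(w)$ be centered with variance one and put $\tilde g=g-g(0)$. Then $\E\tilde g(w)^2=1+g(0)^2\le3$. The density $\bar p=\sum_a\pi(a)p_a$ of $O$ satisfies $\sum_{a\ne0}\pi(a)p_{a'}\le\eta'\bar p$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{a\ne0}\tilde g(a)\pi(a)p_a\Big)^2\le\eta'\,\bar p\,\sum_{a\ne0}\tilde g(a)^2\pi(a)\frac{p_a^2}{p_{a'}}.
\]
Dividing by $\bar p$ and integrating, we obtain $\norm{\E[g(w)|O]}_2^2\le\norm{\E[\tilde g(w)|O]}_2^2\le3\eta'\,\Xi$.
\end{proof}

\end{document}
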